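# A Short Convergence Proof for the Accelerated Spectral Perry-Type Conjugate Gradient Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wu, Shao and Wu proved that their accelerated spectral Perry-type conjugate gradient projection method converges to a solution of $E(x)=0$, provided that $E$ is Lipschitz continuous on $\mathbb R^n$, has a zero, and satisfies $E(x)^\top(x-x^*)\ge0$ for every $x$ and every zero $x^*$. We give a short, self-contained proof under the same assumptions and for the full range of parameters. It rests on one explicit potential, which decreases at every iteration and is comparable, up to a vanishing term, to the squared distance from a solution. This potential replaces the usual summability analysis of the inertial recursion. It also shows, under the same assumptions, that a residual of at most $\varepsilon$ is reached within $O(\varepsilon^{-4})$ iterations.

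**AMS subject classifications:** 65K05, 90C30

**Key words:** Nonlinear equations, derivative-free projection method, inertial extrapolation, potential function.

## 1 Introduction

Large systems of nonlinear equations occur in sparse recovery and image restoration, where a Jacobian is often too costly to form. Derivative-free projection (DFP) methods need only values of the underlying mapping. They follow the scheme of Solodov and Svaiter [14]: a line search finds a hyperplane that separates the current point from the solutions, and the point is then projected onto it.

Conjugate gradient (CG) directions suit this scheme well. Cheng [4] used a Polak-Ribière-Polyak direction, Sabi'u *et al.* [13] an optimal Perry parameter, and Ivanov *et al.* [6] an accelerated Dai-Liao direction. Ou and Li [11] analysed DFP methods for monotone equations in a common framework. For Lipschitz mappings, a lower bound on the line search step is a standard tool; see Jin *et al.* [8, Lemma 4.3] and Hamiss *et al.* [5, Lemma 6].

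Inertial extrapolation goes back to Polyak [12] and was built into a family of DFP methods by Jian *et al.* [7]. It complicates the analysis, because the distance to a solution may now increase. The usual remedy is due to Alvarez and Attouch [1]; see also [10, Theorem 1] and [2, Lemma A.1]. One unrolls a recursion for the increases of the squared distance and shows that they are summable. An auxiliary sequence then shows that the distance converges, and a return to the recursion controls the steps.

Liu *et al.* [9] combined a Perry-type direction with inertia in the accelerated spectral Perry-type CG projection (ASPCGP) method. Their main result [9, Theorem 3.2] is the convergence of the iterates for a Lipschitz mapping $E$ that has a zero and satisfies $E(x)^\top(x-x^*)\ge0$ for all $x$ and all zeros $x^*$. Their proof carries out the Alvarez-Attouch argument. It then bounds the directions and trial points, and derives a contradiction along subsequences of points and directions.

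We prove the same theorem more directly.

- The whole inertial analysis is replaced by one convex combination of two inequalities. This produces a decreasing potential, which gives boundedness, vanishing steps and convergence of the full sequence.
- The standard step-length bound turns vanishing steps into vanishing residuals, without a contradiction argument or limits of directions. Compactness is used once.
- Under the same assumptions, an explicit iteration bound follows at once.

Section 2 explains the idea and recalls the method. The proof is in Section 3, and Section 4 concludes. No result from the references is used in the proofs.

## 2 Motivation and algorithm

Let $E:\mathbb R^n\to\mathbb R^n$, and let $Sol_E$ be the solution set of

$$E(x)=0. \tag{2.1}$$

The norm is Euclidean, and $[a]_+=\max\{a,0\}$. For $v\ne0$, we write $P_v=I-vv^\top/\|v\|^2$ for the orthogonal projector onto $v^\perp$.

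Let $w_k$ be the squared distance from the $k$th iterate to a solution. Up to a summable error, inertia with coefficient at most $\phi<1$ carries at most the fraction $\phi$ of an increase in $w_k$ into the next iteration. An increase $u$ can therefore cause further increases totalling at most $\phi u/(1-\phi)$. Our potential charges this amount in advance.

We restate the method of [9] in lighter notation.

**Algorithm 1. ASPCGP method [9].**

**Step 0.** Choose $x_0\in\mathbb R^n$, constants $r,\sigma,\mu,\nu>0$, $\varrho,\varepsilon\ge0$, $\varsigma\in(0,1]$, $\rho\in(0,1)$, $\gamma\in(0,2)$, $\phi\in[0,1)$, $0<\Gamma_{\min}\le1\le\Gamma_{\max}$, and a summable sequence $\epsilon_k\ge0$. Put $x_{-1}=y_0=x_0$, $s_{-1}=0$, $\phi_0=0$, $\alpha_0=\Gamma_0=1$ and $k=0$. The method stops as soon as $\|E\|\le\varepsilon$ at one of the points $x_k,y_k,z_k$.

**Step 1.** With $g_k=E(y_k)$, set

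$$d_k=-\Big(\alpha_k+\beta_k\frac{g_k^\top s_{k-1}}{\|g_k\|^2}\Big)g_k+\beta_ks_{k-1}=-\alpha_kg_k+\beta_kP_{g_k}s_{k-1}. \tag{2.2}$$

Here $\beta_k=0$ if $s_{k-1}=0$. Otherwise, writing $s=s_{k-1}$, $p=p_{k-1}$ and $\eta=p+rs$,

$$\beta_k=\begin{cases}\dfrac{g_k^\top P_s\eta}{s^\top\eta},&\text{if } s^\top p\ge0,\\[2mm] \varrho\,\|g_k\|/\|s\|,&\text{if } s^\top p<0.\end{cases} \tag{2.3}$$

**Step 2.** Set $z_k=y_k+t_kd_k$, where $t_k$ is the first number $t$ among $\varsigma,\varsigma\rho,\varsigma\rho^2,\dots$ with

$$-E(y_k+td_k)^\top d_k\ge\sigma t\|d_k\|^2\min\{\mu,\nu\|E(y_k+td_k)\|\}. \tag{2.4}$$

**Step 3.** Set

$$e_k=\frac{E(z_k)}{\|E(z_k)\|},\qquad h_k=e_k^\top(y_k-z_k),\qquad x_{k+1}=y_k-\gamma h_ke_k. \tag{2.5}$$

**Step 4.** Set $y_{k+1}=x_{k+1}+\phi_{k+1}(x_{k+1}-x_k)$, where $\phi_{k+1}=\min\{\phi,\epsilon_{k+1}/\|x_{k+1}-x_k\|^2\}$ if $x_{k+1}\ne x_k$, and $\phi_{k+1}=0$ otherwise.

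**Step 5.** Set $s_k=y_{k+1}-y_k$, $p_k=E(y_{k+1})-E(y_k)$, $\zeta_k=1+t_k-t_k^2$ and

$$\Gamma_{k+1}=-\frac{\Gamma_k\|p_k\|^2}{t_k\zeta_k\,p_k^\top g_k}.$$

Reset $\Gamma_{k+1}$ to $1$ if it is undefined or at most $\Gamma_{\min}$, and to $\Gamma_{\max}$ if it is at least $\Gamma_{\max}$. Put $\alpha_{k+1}=\zeta_k/\Gamma_{k+1}$, increase $k$ by one, and go to Step 1.

**Remark 2.1.**

(i) The vector $P_s\eta$ is written $\eta_{k-1}-\Lambda_k^*s_{k-1}$ in [9], and $h_ke_k$ is written $\xi_kE(z_k)$. The cases $s_{k-1}=0$ and $p_k^\top g_k=0$ are left undefined there, and we have supplied values.

(ii) Since $\zeta_k\in[1,5/4]$, Steps 4 and 5 give

$$\frac1{\Gamma_{\max}}\le\alpha_k\le\frac5{4\Gamma_{\min}},\qquad 0\le\phi_k\le\phi,\qquad \phi_k\|x_k-x_{k-1}\|^2\le\epsilon_k. \tag{2.6}$$

Nothing else about $\alpha_k$ or $\phi_k$ will be used. In [9], the formula for $d_k$ refers to $\zeta_k$ before $t_k$ is known. We have taken the latest available value, but any value in $[1,5/4]$ gives (2.6).

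The projector form in (2.2), familiar from Cheng [3], makes sufficient descent immediate.

**Lemma 2.1.** *Each direction satisfies*

$$-g_k^\top d_k\ge\|g_k\|^2/\Gamma_{\max},\qquad \|g_k\|\le\Gamma_{\max}\|d_k\|. \tag{2.7}$$

*Proof.* By (2.2), $-g_k^\top d_k=\alpha_k\|g_k\|^2$. Apply (2.6) and then the Cauchy-Schwarz inequality. □

In particular, the additional stopping test $d_k=0$ in [9] is never met.

## 3 Convergence analysis

The hypotheses are those of [9].

**Assumption 3.1.** The set $Sol_E$ is nonempty, and $E(x)^\top(x-x^*)\ge0$ for all $x\in\mathbb R^n$ and $x^*\in Sol_E$.

**Assumption 3.2.** There is $L>0$ with $\|E(x)-E(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

Given $x^*\in Sol_E$, put

$$w_k=\|x_k-x^*\|^2,\qquad u_k=[w_k-w_{k-1}]_+,\qquad T_k=\sum_{j\ge k}\epsilon_j,$$

and define the potential

$$V_k=(1-\phi)w_k+\phi u_k+2T_k .$$

Since $0\le u_k\le w_k$, we have

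$$(1-\phi)w_k\le V_k\le w_k+2T_k. \tag{3.1}$$

**Lemma 3.1.** *Under Assumption 3.1, for every $x^*\in Sol_E$ and every $k$ for which Step 3 is performed,*

$$V_{k+1}\le V_k-(1-\phi)\gamma(2-\gamma)h_k^2. \tag{3.2}$$

*Proof.* By (2.4), $h_k\ge0$. By Assumption 3.1, $e_k^\top(y_k-x^*)=h_k+e_k^\top(z_k-x^*)\ge h_k$. Hence (2.5) gives

$$w_{k+1}=\|y_k-x^*\|^2-2\gamma h_ke_k^\top(y_k-x^*)+\gamma^2h_k^2\le\|y_k-x^*\|^2-\gamma(2-\gamma)h_k^2 .$$

Expanding the square with $y_k=x_k+\phi_k(x_k-x_{k-1})$ gives

$$\|y_k-x^*\|^2=w_k+\phi_k(w_k-w_{k-1})+\phi_k(1+\phi_k)\|x_k-x_{k-1}\|^2 .$$

With (2.6), these two relations yield

$$w_{k+1}\le w_k+\phi u_k+2\epsilon_k-\gamma(2-\gamma)h_k^2. \tag{3.3}$$

Since $\phi u_k+2\epsilon_k\ge0$, it follows that

$$u_{k+1}\le\phi u_k+2\epsilon_k. \tag{3.4}$$

The sum of $(1-\phi)$ times (3.3) and $\phi$ times (3.4) is

$$(1-\phi)w_{k+1}+\phi u_{k+1}\le(1-\phi)w_k+\phi u_k+2\epsilon_k-(1-\phi)\gamma(2-\gamma)h_k^2 .$$

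Adding $2T_{k+1}$ to both sides gives (3.2). □

**Lemma 3.2.** *Under Assumption 3.2, every line search terminates. Moreover, there is $c>0$, depending only on $L$ and the constants in Step 0 other than $\varepsilon$, such that whenever Step 3 is performed,*

$$h_k\ge c\min\{\|d_k\|,\|d_k\|^2\}. \tag{3.5}$$

*Proof.* In the first case of (2.3), $\|P_s\eta\|=\|P_sp\|\le L\|s\|$ and $s^\top\eta\ge r\|s\|^2$. Thus $|\beta_k|\|s_{k-1}\|\le\max\{L/r,\varrho\}\|g_k\|$ in all cases. By (2.2) and (2.6),

$$\|d_k\|\le M\|g_k\|,\qquad M:=\frac5{4\Gamma_{\min}}+\max\Big\{\frac Lr,\varrho\Big\}.$$

So (2.7) gives $-g_k^\top d_k\ge\kappa\|d_k\|^2$ with $\kappa=1/(\Gamma_{\max}M^2)$. For $0<t\le\kappa/(L+\sigma\mu)$, Lipschitz continuity then gives

$$-E(y_k+td_k)^\top d_k\ge(\kappa-Lt)\|d_k\|^2\ge\sigma\mu t\|d_k\|^2 ,$$

which implies (2.4). The line search therefore ends with

$$t_k\ge\underline t:=\min\{\varsigma,\ \rho\kappa/(L+\sigma\mu)\}.$$

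Finally, $\|E(z_k)\|\le\|g_k\|+Lt_k\|d_k\|\le(\Gamma_{\max}+L)\|d_k\|$. Hence, by (2.4),

$$h_k=\frac{-t_kE(z_k)^\top d_k}{\|E(z_k)\|}\ge\sigma t_k^2\|d_k\|^2\min\Big\{\frac{\mu}{\|E(z_k)\|},\nu\Big\}\ge\sigma\underline t^{\,2}\min\Big\{\frac{\mu\|d_k\|}{\Gamma_{\max}+L},\ \nu\|d_k\|^2\Big\}.$$

Take $c=\sigma\underline t^{\,2}\min\{\mu/(\Gamma_{\max}+L),\nu\}$. □

We can now prove [9, Theorem 3.2]. As in [9], it concerns infinite runs. A run with $\varepsilon=0$ that stops has already found a solution.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and suppose that Algorithm 1 does not stop. Then $\{x_k\}$, $\{y_k\}$ and $\{z_k\}$ have a common limit, which solves (2.1).*

*Proof.* Fix any $x^*\in Sol_E$. By (3.1) and (3.2), $\{V_k\}$ is nonnegative and nonincreasing, $\{x_k\}$ is bounded, and $h_k\to0$. By (3.5), $d_k\to0$. Using (2.7) and (2.6), we obtain

$$\|E(y_k)\|\le\Gamma_{\max}\|d_k\|\to0,\qquad \|z_k-y_k\|\le\|d_k\|\to0,\qquad \|y_k-x_k\|^2\le\epsilon_k\to0. \tag{3.6}$$

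Choose a convergent subsequence $x_{k_i}\to\bar x$. By (3.6) and continuity, $E(\bar x)=0$. We may therefore apply (3.1) and (3.2) with $x^*=\bar x$. For all $k\ge k_i$, they give

$$(1-\phi)\|x_k-\bar x\|^2\le V_k\le V_{k_i}\le\|x_{k_i}-\bar x\|^2+2T_{k_i}.$$

The right-hand side tends to $0$ as $i\to\infty$, so $x_k\to\bar x$. By (3.6), also $y_k\to\bar x$ and $z_k\to\bar x$. □

**Corollary 3.1.** *Let Assumptions 3.1 and 3.2 hold, let $0<\varepsilon\le1$, and let $x^*\in Sol_E$. Then Algorithm 1 stops after performing Step 3 at most*

$$\frac{\Gamma_{\max}^4}{\gamma(2-\gamma)c^2\varepsilon^4}\Big(\|x_0-x^*\|^2+\frac{2T_0}{1-\phi}\Big)$$

*times.*

*Proof.* Whenever Step 3 is performed, $\|g_k\|>\varepsilon$, so $h_k\ge c(\varepsilon/\Gamma_{\max})^2$ by (2.7) and (3.5). Sum (3.2), using $V_k\ge0$ and $V_0=(1-\phi)w_0+2T_0$. □

**Remark 3.1.**

(i) Several ingredients are classical. The projection estimate and the reuse of a cluster point as $x^*$ are as in [14]. The step-length bound is of the type found in [5, 8]. Inequalities (3.3) and (3.4) are the starting point of Alvarez and Attouch [1]. Corollary 3.1 could also be derived from Lemma 3.2 and the quantitative form of their lemma in [2, Lemma A.1].

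(ii) Our contribution is the potential $V_k$ with the two-sided bound (3.1), which we have not seen elsewhere. The shortest proof we can assemble from earlier work combines Lemma 3.2 with the Alvarez-Attouch argument, and that argument starts where (3.4) is obtained. Here a single addition takes its place, and neither the summability of $\{u_k\}$ nor the existence of $\lim w_k$ has to be established.

(iii) The closest potential known to us is $w_k-\phi_kw_{k-1}+2\phi_k\|x_k-x_{k-1}\|^2$, from [1, Proposition 2.1]; see also [10, Theorem 2]. It is used for nondecreasing $\phi_k\le\phi<1/3$, which Step 4 does not guarantee. Ours can be written as

$$V_k=w_k-\phi\min\{w_k,w_{k-1}\}+2T_k,$$

and under (2.6) it needs neither restriction.

(iv) When an extrapolation rule forces the extrapolation lengths to be summable, as in [8], the triangle inequality is enough to handle them. Step 4 directly ensures only $\sum\|y_k-x_k\|^2<\infty$, so that shortcut does not give Theorem 3.1.

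## 4 Conclusions

Under Assumptions 3.1 and 3.2, convergence of the ASPCGP method follows from two one-step estimates: the decrease (3.2) of an explicit potential, and the lower bound (3.5) on the projection step. The same estimates give an $O(\varepsilon^{-4})$ iteration bound, which we do not claim to be sharp. The Perry formula enters only through (2.7) and $\|d_k\|\le M\|g_k\|$, so the proof applies unchanged to any direction with these properties.
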